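# The Complexity of Approximating Multipair Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multipair Cut problem, also called Multicut, asks for a lightest set of edges separating each of $k$ given pairs of vertices in an undirected graph. It can be approximated within $O(\log k)$. We show that some power of the logarithm is unavoidable: for a constant $\gamma>0$, no polynomial time algorithm achieves ratio $O((\log k)^\gamma)$ unless NP has quasi-polynomial time algorithms. If NP has no randomized quasi-polynomial time algorithms, this holds for every $\gamma<1/24$. The proof is a direct reduction from graph coloring and does not use the Unique Games Conjecture.

For graphs with no $K_h$ minor, $h$ fixed, we give a randomized polynomial time algorithm with expected ratio $O((\log^* h)^3)$. For large $h$, we show that some ratio of order $\sqrt{\log^* h}$ is NP-hard to achieve on these graphs.

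## 1. Introduction

An instance of *Multipair Cut* consists of an undirected graph $G=(V,E)$ on $n$ vertices, positive edge weights $w(e)$, and $k$ pairs of vertices. A *multipair cut* is a set of edges whose deletion puts the two members of every pair in different components. We want one of least weight.

Dahlhaus, Johnson, Papadimitriou, Seymour, and Yannakakis [10] proved that the problem is NP-hard for $k=3$. For fixed $k$ they came within a factor of 2, by guessing how an optimal cut partitions the specified vertices and then computing isolating cuts. They asked whether a constant ratio is possible when $k$ is arbitrary. The best known polynomial time guarantee remains the $O(\log k)$ of Garg, Vazirani, and Yannakakis [15]. Our main result, Theorem 3, says that under a standard complexity assumption this guarantee is optimal up to the exponent of the logarithm.

We begin with graphs that exclude a minor. Here a constant ratio is available [26], and the question is how it depends on the minor. Write $\log^* h$ for the number of times $\log_2$ must be applied to $h$ to reach a value of at most 1.

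**Theorem 1.** For each fixed $h\ge3$ there is a randomized polynomial time algorithm for Multipair Cut in $K_h$-minor-free graphs whose cut has expected weight $O((\log^* h)^3)$ times optimal. The implied constant is absolute.

This very slow growth cannot be removed, even for bounded tree-width. Recall that a graph of tree-width $t$ has no $K_{t+2}$ minor.

**Theorem 2.** There is a constant $\alpha>0$ such that, for every sufficiently large fixed $t$, approximating Multipair Cut within $\alpha\sqrt{\log^* t}$ is NP-hard on graphs of tree-width at most $t$ with unit weights.

For arbitrary graphs the lower bound is much larger.

**Theorem 3.** Consider Multipair Cut with unit weights.

(a) There is a $\gamma>0$ such that no polynomial time algorithm has ratio $O((\log n)^\gamma)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

(b) For every $\gamma<1/24$, no polynomial time algorithm has ratio $O((\log n)^\gamma)$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.

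Since $k\le n^2$, the same statements hold with $k$ in place of $n$.

The closest earlier lower bounds are those of Chawla et al. [7] and Khot and Vishnoi [22]. They show that the Unique Games Conjecture rules out every constant ratio. A quantitatively stronger conjecture gives $\Omega(\sqrt{\log\log n})$ [7]. A proof of the Unique Games Conjecture has recently been announced [24]; its statement concerns fixed error parameters, and nothing here depends on it. Other NP-hardness results, such as the reduction from Vertex Cover in [16], give only small constants. Strong lower bounds are known for directed graphs [8], but to our knowledge no power of $\log n$ was known for undirected graphs.

The previous ratio for $K_h$-minor-free graphs was $O(\log h)$, due to Conroy and Filtser [9] and, for bounded tree-width, to Friedrich et al. [14]. Theorem 2 also separates our problem from Sparsest Cut, which has a 2-approximation for every fixed tree-width [17].

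Several of our tools come from other subjects. The interior point problem of Section 2.2 was studied in differential privacy [3]. We adapt the heavy path recursion of [18] for our upper bound and the use of Ramsey's theorem in [1] for our lower bound. The columns with hidden random biases in Section 4 come from G. Tardos's fingerprinting codes [27].

Section 2 gives the algorithm of Theorem 1. Section 3 introduces a geometric gadget and uses it to prove Theorem 2. Section 4 proves Theorem 3; of the earlier material it needs only Section 3.1. Section 5 gives a further consequence and some open problems.

## 2. An Algorithm for Graphs with an Excluded Minor

We shall divide the graph into regions, in each of which it suffices to guess how the cut partitions a bounded number of vertices. Assume that $G$ is connected and has no $K_h$ minor.

### 2.1. Decomposing the Graph

Give the edges positive lengths $x_e$, and let $d$ be the resulting distance in $G$. We use the *buffered cop decomposition* of Chang et al. [5].

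For any $\Delta>0$, their polynomial time construction partitions $V$ into *supernodes*, arranged in a rooted tree. Every edge lies within a supernode or joins a supernode to one of its ancestors. Let $\mathrm{dom}(X)$ be the subgraph induced by $X$ and its descendants. Every supernode $X$ has the following properties.

- **(C1)** $X$ contains a *skeleton*, the union of at most $h$ shortest paths of $\mathrm{dom}(X)$ from a common vertex $r_X$. Every vertex of $X$ is within distance $\Delta$ of the skeleton in $\mathrm{dom}(X)$.
- **(C2)** At most $h$ proper ancestors of $X$ are adjacent to $\mathrm{dom}(X)$, and all of them are adjacent to $X$. Call them the *upper neighbors* of $X$.
- **(C3)** If $Y$ is any other proper ancestor, every vertex of $\mathrm{dom}(X)$ has distance more than $\Delta/h$ from $Y$ in $\mathrm{dom}(Y)$.

By (C2), the upper neighbors of a supernode are pairwise adjacent. An *upward path* is a sequence of supernodes, each an upper neighbor of the one before. The next lemma is a layering argument of the kind used in [13].

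**Lemma 2.1.** For any integer $P\ge2$, we can mark supernodes at random, each with probability at most $h/P$, so that every unmarked upward path has at most $P^h$ members.

*Proof.* We use induction on the bound $h$ for the number of upper neighbors. The case $h=0$ is trivial.

Set $g(X)=0$ if $X$ has no upper neighbor. Otherwise set $g(X)=g(X')+1$, where $X'$ is the highest upper neighbor. Every upper neighbor $Y$ of $X$ has $g(Y)\in\{g(X)-1,g(X)\}$. Indeed, if $Y\ne X'$ then $X'$ is an upper neighbor of $Y$, so this follows by induction down the tree.

Mark the supernodes whose $g$-value lies in a random residue class modulo $P$. An unmarked upward path then consists of fewer than $P$ segments of constant $g$. Now keep only the adjacencies between supernodes of equal $g$. The remaining upper neighbors of each supernode are still pairwise adjacent and number at most $h-1$, so we may recurse. □

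**Lemma 2.2.** In polynomial time we can find a random set $F\subseteq E$, with $\Pr[e\in F]\le2x_e$, and a partition of $V$ into *cells* arranged in a rooted forest of depth at most $D=h^{O(h)}$, such that

(a) every cell has a *center* in $V$ within distance $1/100$ of all its vertices, and

(b) every edge of $G-F$ lies within a cell or joins a cell to one of its ancestors.

*Proof.* Take $\Delta=1/300$ and $P=2h^2(h+1)/\Delta$, and mark supernodes by Lemma 2.1. For each marked $X$, choose a radius uniformly from $[0,\Delta/h]$. Let $K_X$ consist of the vertices within that radius of $X$ in $\mathrm{dom}(X)$. Put into $F$ the edges of $\mathrm{dom}(X)$ that leave $K_X$.

By (C2) and (C3), at most $2(h+1)$ supernodes can cut a given edge $e$ in this way. Thus $e$ is cut with probability at most $2(h+1)(h/P)(hx_e/\Delta)=x_e$.

Assign each vertex to the *group* of the highest marked $X$ for which $K_X$ contains it. If there is none, assign it to the group of its own supernode. The group of $X$ lies within distance $2\Delta$ of the skeleton of $X$ in $\mathrm{dom}(X)$.

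Form a new forest in which the parent of $X$ is its lowest unmarked upper neighbor. Its depth is at most $M=P^h+1$. Since upper neighbors are pairwise adjacent, every unmarked upper neighbor of $X$ is an ancestor of $X$ in this forest.

Suppose an uncut edge joins $u$ in the group of $X$ to $v$ in the group of $Y\ne X$. These supernodes are comparable in the original tree, say with $Y$ higher. If $Y$ were marked, then $v\in K_Y$ would force $u\in K_Y$, contrary to the choice of $X$. Hence $Y$ is unmarked and contains $v$. By (C2) it is an upper neighbor of $X$, and so an ancestor in the new forest.

It remains to subdivide the groups. For each $X$, divide the real line into intervals of length $M$ with a uniformly random offset. Classify the vertices in the groups of $X$ and its forest descendants by the interval containing their distance from $r_X$ in $\mathrm{dom}(X)$. Add to $F$ the edges between different classes. An edge takes part in at most $M$ classifications, so this adds at most $x_e$ to its probability of being cut.

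Split the group of $X$ according to the classifications made for $X$ and its forest ancestors. The parent of a piece is the piece of the parent group with matching classes; empty pieces are skipped. This gives a forest satisfying (b).

By (C1), each piece lies within distance $2\Delta$ of at most $h$ paths, each of length at most $M+4\Delta$. It is therefore covered by $h(M/\Delta+5)$ balls of radius $3\Delta$. Replace it by a chain of at most that many cells. □

### 2.2. Stable Interior Points

An *interior point* of a measure on an ordered set is any point between the least and greatest points of its support, inclusive.

We shall use a simple fact. Suppose two measures $\nu_1,\nu_2$ have equal total mass, and the same amount is trimmed from the upper end of each. Then their $\ell_1$ distance does not increase. To see this, name them so that the trimmed $\nu_1'$ ends before $\nu_2'$, or ends at the same point with no more mass there. Then $(\nu_1'-\nu_2')^+\le(\nu_1-\nu_2)^+$ pointwise, and in each case the distance is twice the mass of the positive part. The same holds at the lower end.

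**Lemma 2.3.** Let $m=\log^*D\ge1$ and $\eta=1/(6m)$. There is a computable rule $I$ that assigns an interior point to each probability distribution on $\{1,\dots,D\}$, with the following property. On any family of distributions with pairwise $\ell_1$ distances at most $\eta$, the rule takes at most $L=2^{m+2}/\eta$ values.

*Proof.* Let $t_0=1$ and $t_i=2^{t_{i-1}}$, so that $D\le t_m$. We define $I$ recursively for measures $\nu$ of mass $1-5\eta(m-i)$ on $t_i$ points. For $i=0$ there is only one choice.

For $i>0$, regard the points as the leaves of a complete binary tree of depth $t_{i-1}$. If a leaf has mass at least $2\eta$, return it. If both children of some node have mass at least $2\eta$, return the last leaf of its left child. Any fixed member of the family gives mass at least $\eta$ to all such leaves and children. These two cases therefore produce at most $2/\eta$ values on the family.

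Otherwise the nodes of mass at least $2\eta$ form a path from the root. Extend it to a root-to-leaf path $a_0,a_1,\dots$, and define
$$\nu'(l)=\max\{\nu(a_{l-1}),5\eta\}-\max\{\nu(a_l),5\eta\},\qquad 1\le l\le t_{i-1}.$$
This measure has $5\eta$ less mass than $\nu$. Let $l=I(\nu')$. Because $l$ is an interior point, $\nu(a_{l-1})>5\eta$ and some mass lies outside $a_l$. Hence $\nu(a_l)>3\eta$, and the first or the last leaf of $a_l$ is an interior point of $\nu$. Return that leaf.

Consider two members of the family that fall in this last case. A node of mass more than $3\eta$ under either lies on both paths. So $l$ determines $a_l$, and both measures $\nu'$ can be computed along the same path. That computation maps each leaf to the depth at which it leaves the path, and then trims mass $5\eta$. Neither step increases distance.

The number $L_i$ of values thus satisfies $L_i\le2/\eta+2L_{i-1}$, which gives the bound. □

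### 2.3. The Linear Program and Its Rounding

We use a linear program of Sherali–Adams type [25]. It has a variable $x_e$ for each edge, and minimizes $\sum w(e)x_e$.

For each sequence $Z=(z_1,\dots,z_i)$ of at most $D$ vertices and each partition $\sigma$ of its positions, there is a variable $p_Z(\sigma)$. It represents the probability that the cut partitions $Z$ as $\sigma$ does. For $u\in V$ and $l\le i$, a variable $y_Z(\sigma,u,l)$ represents the probability that, in addition, $z_l$ is the first member of $Z$ in the component of $u$. All variables are nonnegative, and the constraints are as follows.

- **(L1)** $\sum_\sigma p_Z(\sigma)=1$ and $\sum_l y_Z(\sigma,u,l)\le p_Z(\sigma)$. If $l$ is the first position in the block of $j$, then $y_Z(\sigma,z_j,l)=p_Z(\sigma)$.
- **(L2)** Let $Z'$ be a prefix of $Z$ and $l\le|Z'|$. Summing $p_Z(\sigma)$ or $y_Z(\sigma,u,l)$ over all $\sigma$ that restrict to $\sigma'$ gives $p_{Z'}(\sigma')$ or $y_{Z'}(\sigma',u,l)$, respectively.
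- **(L3)** $\sum_{\sigma,l}|y_Z(\sigma,u,l)-y_Z(\sigma,v,l)|\le2x_{uv}$ for every edge $uv$.
- **(L4)** $y_Z(\sigma,u,l)+y_Z(\sigma,v,l)\le p_Z(\sigma)$ for every specified pair $u,v$.

Every multipair cut gives a feasible 0-1 solution, and the program has polynomial size for fixed $h$. Solve it, and raise the $x_e$ by a negligible amount to make them positive.

Let $q_Z(u)$ be the random vector with coordinates $y_Z(\sigma,u,l)/p_Z(\sigma)$, where $\sigma$ has distribution $p_Z$. Define the *energy* $\mathcal E_Z(u)=\mathbf E\|q_Z(u)\|_2^2$. It lies in $[0,1]$ and equals 1 for $u\in Z$. By (L3),
$$\mathbf E\|q_Z(u)-q_Z(v)\|_2^2\le2d(u,v),\qquad |\mathcal E_Z(u)-\mathcal E_Z(v)|\le4d(u,v).\tag{1}$$
By (L2), the vectors $q_{Z'}(u)$ for the prefixes $Z'$ of $Z$, padded with zeros, are the orthogonal projections of $q_Z(u)$ on an increasing chain of subspaces. In particular, energy is nondecreasing along the prefixes.

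Given the forest of Lemma 2.2, we identify a cell $a$ with the sequence of centers on the path from its root to $a$. Take $m,\eta,L$ from Lemma 2.3, and put $\rho=(\eta/80)^2$.

**Procedure Excluded-Minor**

1. Apply Lemma 2.2 with the lengths $x_e$, and delete $F$.
2. For each vertex $u$, list its energies along the path from the root to its cell. Start the list with 0, and clip all values to $[0.8,0.9]$. Ten times the successive increments form a distribution $\nu_u$ on depths. Let $a(u)$ be the cell at depth $I(\nu_u)$ on this path.
3. Order the cells at random, and choose $R$ uniformly from $[\rho/4,\rho/2]$. Put each vertex into the *region* of the first cell $a$ for which $\{u:a(u)=a\}$ is within distance $R$ of it in $G-F$.
4. In the region of each cell $a$, repeat the following until no vertex remains. Draw $\sigma$ from $p_a$ and $\theta$ uniformly from $(1/2,1)$. For each $l$, remove as one part all remaining $u$ for which coordinate $l$ of $q_a(u)$ exceeds $\theta$.
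5. Output $F$ together with all edges between different parts.

Step 2 is well defined because, by (1), the last energy in the list is at least $0.96$. Step 3 is the partitioning method of [4], and Step 4 is a variant of the rounding in [23].

**Lemma 2.4.** On any ball of radius $\rho$ in $G-F$, the function $a(\cdot)$ takes at most $L$ values.

*Proof.* The ball is connected. By Lemma 2.2(b), some cell $b$ meeting it is an ancestor of all the other cells meeting it. Every $u$ in the ball has $\mathcal E_b(u)\ge1-4(0.01+2\rho)\ge0.9$. So $\nu_u$ is determined by the path from the root to $b$, and $a(u)$ lies on that path.

Let $W_u(l)$ be the unclipped energy increments along this path. They are the squared norms of the orthogonal components of $q_b(u)$. For $u,v$ in the ball, Cauchy–Schwarz and (1) give
$$\sum_l|W_u(l)-W_v(l)|\le2\left(\mathbf E\|q_b(u)-q_b(v)\|_2^2\right)^{1/2}\le4\sqrt\rho.$$
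Append a last atom to each measure to bring its mass to 1. This at most doubles the distance. Trimming both ends and multiplying by ten gives $\|\nu_u-\nu_v\|_1\le80\sqrt\rho=\eta$. Now apply Lemma 2.3. □

*Proof of Theorem 1.* By (L4), no part contains a specified pair. We bound the probability that an edge $e$ is cut. Step 1 contributes at most $2x_e$.

In Step 3, suppose first that $x_e\le\rho/2$. By Lemma 2.4, at most $L$ cells can claim an end of $e$. Rank them by the distance of their sets from $e$. For the $i$th to cut $e$, it must precede the $i-1$ closer ones, and $R$ must fall in an interval of length $x_e$. The total probability is at most $(4x_e/\rho)(1+\ln L)=O(m^3)x_e$. For $x_e>\rho/2$ this bound is trivial.

By (1), a vertex $u$ in the region of $a$ has $\mathcal E_a(u)\ge0.8-2\rho\ge3/4$. The largest coordinate of $q_a(u)$ is at least $\|q_a(u)\|_2^2$. Each round of Step 4 therefore removes $u$ with probability at least $2\mathcal E_a(u)-1\ge1/2$. By (L3), a round separates the ends of $e$ with probability at most $4x_e$. So Step 4 contributes at most $8x_e$.

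Since $m=\log^*h+O(1)$, the theorem follows. □

## 3. Complexity of Multipair Cut for Bounded Tree-Width

Both of our lower bounds use one gadget. It is a graph whose vertices are regions of Gaussian space. A boundary that depends equally on many coordinates is cheap, while one that depends strongly on a single coordinate is expensive.

### 3.1. The Gadget

Let $S$ be a finite set, $\mu$ the standard Gaussian measure on $\mathbb R^S$, and $\varphi$ the one-dimensional Gaussian density. Consider all hyperplanes through the origin with a nonzero normal vector in $\{-1,0,1\}^S$. They divide $\mathbb R^S$ into open *chambers*. If $S$ is empty there is one chamber, of measure 1.

A *wall* is a common facet of two chambers. Its *support* is the support of its normal vector. The *cost* $a(\Phi)$ of a wall $\Phi$ is its Gaussian surface area divided by the square root of the size of its support.

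Costs have a useful second description. Fix $s\in S$, draw the other coordinates $t_{-s}$ from the Gaussian distribution, and consider the line obtained by varying $t_s$. If $s$ is in the support of $\Phi$, projecting along this line gives
$$a(\Phi)=\mathbf E\big[\varphi(\theta)\,\mathbf 1\{\text{the line crosses }\Phi\}\big],\tag{2}$$
where $\theta$ is the value of $t_s$ at the crossing. If $s$ is not in the support, the line almost surely misses $\Phi$.

For a chamber $R$ of $\mathbb R^{S\setminus\{s\}}$, let $R^+$ be the chamber of $\mathbb R^S$ containing the points with $t_{-s}\in R$ and with $t_s$ positive and sufficiently small. This chamber depends only on $R$ and $s$.

**Lemma 3.1.** Let $A$ be a union of chambers, and let $a(\partial A)$ be the total cost of the walls between $A$ and its complement.

(a) For each $s\in S$, the points $t\in A$ for which $t_{-s}$ lies in a chamber $R$ with $R^+\not\subseteq A$ have measure at most $2a(\partial A)$.

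(b) If $m\ge\max\{|S|,16\}$ and $\mu(A)\le e^{-m}$, then $a(\partial A)\ge\mu(A)$.

*Proof.* For (a), the segment from such a point to $R^+$ in direction $s$ crosses a wall of $\partial A$, say at $t_s=\theta$. The points of the line beyond this crossing have probability $\Pr[t_s>|\theta|]\le2\varphi(\theta)$. Sum over the walls, using (2).

For (b), write $\mu(A)=\Pr[\xi>x]$ with $\xi$ standard normal. Since $\Pr[\xi>\sqrt m]\ge\varphi(\sqrt m+1)\ge e^{-m}$, we have $x\ge\sqrt m$. The Gaussian isoperimetric inequality [2] says that the surface area of $A$ is at least $\varphi(x)$, and $\varphi(x)\ge x\mu(A)$. Finally, every wall costs at least $1/\sqrt m$ times its area. □

### 3.2. Labeling Boolean Functions

Let $\mathcal F$ be the set of *odd* functions $f:\{-1,1\}^D\to\{-1,1\}$, that is, those with $f(-y)=-f(y)$. Let $\mathrm{lo}(f)$ and $\mathrm{hi}(f)$ be the indices of the first and last variables on which $f$ depends. Let $\mathrm{dist}(f,g)$ be the fraction of inputs on which $f$ and $g$ differ. A *labeling* assigns to each $f\in\mathcal F$ an integer $J(f)\in[\mathrm{lo}(f),\mathrm{hi}(f)]$.

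**Lemma 3.2.** For every $r\ge2$ there are a $D$ with $\log^*D=O(r)$, and nonnegative rational weights $\omega$ on the pairs of members of $\mathcal F$, such that

(a) $\sum\omega(f,g)\,\mathrm{dist}(f,g)=1$, and

(b) every labeling gives different labels to pairs of total weight at least $\sqrt r/4$.

*Proof.* By the minimax theorem, it suffices to prove the following. If a random labeling satisfies $\Pr[J(f)\ne J(g)]\le K\,\mathrm{dist}(f,g)$ for all $f,g$, then $K\ge\sqrt r/4$.

Put $\kappa=1/(2r\,2^{2^r})$. We color each set $\{i_1<\dots<i_r\}$ of indices with a list of integers. For each $s\le r$ and each odd function of $r-1$ variables, let $f$ be that function applied, in order, to the variables of the set other than $i_s$. The list records $\lfloor\Pr[J(f)<i_s]/\kappa\rfloor$.

The number of colors is at most triply exponential in $O(r)$. By the usual tower bound in Ramsey's theorem, some $D$ with $\log^*D=O(r)$ guarantees a homogeneous set $j_0<j_1<\dots<j_{2r}$.

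Consider the odd functions of the variables $j_1,j_3,\dots,j_{2r-1}$, and call $[j_{2s-2},j_{2s})$ the $s$th *bin*. Suppose such a function $f$ does not depend on variable $j_{2s-1}$. By homogeneity, $\Pr[J(f)<j_{2s-2}]$ and $\Pr[J(f)<j_{2s}]$ differ by less than $\kappa$. So with probability at least $1/2$, every one of these functions has its label in the bin of a variable on which it depends. Assume that this event occurs.

Associate with each chamber of $\mathbb R^r$ the function $y\mapsto\mathrm{sign}\langle t,y\rangle$ of these $r$ variables, where $t$ is any point of the chamber. Let $A_s$ be the union of the chambers whose label is in bin $s$. The function of a chamber $R^+$ in direction $s$ does not depend on the $s$th variable, so no such chamber is in $A_s$. Lemma 3.1(a) gives $\mu(A_s)\le2a(\partial A_s)$. Each wall bounds at most two of the sets $A_s$, so walls of total cost at least $1/4$ separate different labels. The unconditional expectation of this cost is thus at least $1/8$.

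On the other hand, the function changes only across the $2^{r-1}$ hyperplanes of full support, and there it changes by distance $2^{1-r}$. The walls in each such hyperplane have total cost $1/\sqrt{2\pi r}$. Hence $K/\sqrt{2\pi r}\ge1/8$, and $K\ge\sqrt r/4$. □

### 3.3. The Reduction

We start from a consequence of the 2-to-2 Games Theorem; see [20], which builds on [11,12]. For every $\varepsilon>0$, it is NP-hard to distinguish the following two cases for a graph $H$ with a vertex set $U$ of size $N$:

1. Four independent sets cover at least $(1-\varepsilon)N$ vertices.
2. Every independent set has at most $\varepsilon N$ vertices.

*Proof of Theorem 2.* Fix $r$, take $D$ and $\omega$ from Lemma 3.2, and let $\varepsilon$ be sufficiently small in terms of these constants.

The vertices of $G$ are the pairs $(f,z)$ with $f\in\mathcal F$ and $z\in U^{\mathrm{hi}(f)}$. For $z\in U^D$, write $f[z]$ for the vertex obtained by truncating $z$ to length $\mathrm{hi}(f)$. For every $z\in U^D$ and every pair $f,g$, add $\omega(f,g)/N^D$ to the weight of the edge between $f[z]$ and $g[z]$. Specify the pair $f[z],f[z']$ whenever $z$ and $z'$ differ only in position $\mathrm{lo}(f)$ and their entries there are adjacent in $H$.

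The tree of prefixes gives a tree decomposition with bags of size at most $|\mathcal F|$. The bag of a prefix of length $i$ holds the vertices $f[z]$ that it determines, namely those with $\mathrm{hi}(f)\le i$.

In case 1, encode the four colors as pairs of signs $(c(u),c'(u))$. Choose independent random signs $\epsilon_1,\dots,\epsilon_D$, and put
$$y_i=\prod_{l\le i}\epsilon_l\,c(z_l),\qquad y_i'=\prod_{l\le i}\epsilon_l\,c'(z_l).$$
Give $f[z]$ the class $(f(y),f(y'))$. Cut the edges between different classes, and isolate every vertex that has an uncolored entry.

Replacing $z_{\mathrm{lo}(f)}$ by a colored neighbor negates all the variables on which $f$ depends, in at least one of $y$ and $y'$. As $f$ is odd, the class changes. So every specified pair is separated. For fixed $z$, each of $y$ and $y'$ is uniformly distributed. The expected weight is therefore at most $2+D\varepsilon\sum\omega\le3$.

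In case 2, take any multipair cut. Let $J_z(f)$ be the least value of $\mathrm{hi}$ in the component of $f[z]$. Clearly $J_z(f)\le\mathrm{hi}(f)$.

Suppose $J_z(f)<i=\mathrm{lo}(f)$. A path from $f[z]$ preserves the first $i$ entries of $z$ until it reaches a vertex with $\mathrm{hi}<i$. So $f[z]$ is connected to $g[z]$ for some $g$ with $\mathrm{hi}(g)<i$. Fix $f$, $g$, and all entries except $z_i$. The vertex $g[z]$ is then fixed, and the values of $z_i$ for which $f[z]$ is connected to it form an independent set of $H$.

It follows that $J_z$ is a labeling for all but a fraction $\varepsilon|\mathcal F|^2\le1/2$ of the sequences $z$. By Lemma 3.2(b), the cut weighs at least $\sqrt r/8$.

The ratio between the two cases is $\sqrt r/24$, and $\log^*|\mathcal F|=O(r)$. To obtain unit weights, scale the weights to polynomially bounded integers and replace each edge by that many paths of length two. The tree-width remains at most $|\mathcal F|$. □

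## 4. Complexity of Multipair Cut for Arbitrary Graphs

When tree-width is unrestricted we can dispense with Ramsey's theorem. Theorem 3 will follow from this reduction.

**Theorem 4.** Let $H$ be a graph on $N$ vertices, and let $m$ be an integer exceeding a suitable absolute constant. In time $\exp(O(m^2(m+\log N)\log m))$ we can construct an instance of Multipair Cut, with all edges of equal weight, that has the following properties.

(a) If $H$ is $c$-colorable, where $2\le c\le e^{m/128}$, there is a multipair cut of weight at most $7\sqrt{(\ln c)/m}$.

(b) From any multipair cut of weight at most $1/100$ we can find, within the same time bound, an independent set of $H$ with at least $e^{-5m}N/2$ vertices.

### 4.1. The Construction

Let $U$ be the vertex set of $H$, and set
$$\delta=\frac1{80m},\qquad \Lambda=\ln\frac1\delta,\qquad D=\lceil8000\,m^2\Lambda\rceil.$$

A *table* $T$ has $m$ rows and $D$ columns. Each row is either *blank* or *active*. An active row has an entry from $U$ in some of the columns, and nothing in the others. All entries in the same column must be equal.

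Let $S(T)$ be the set of active rows, and let $T^{-s}$ be the table obtained by making row $s$ blank. A column is *full* if $S(T)$ is nonempty and every active row has an entry in that column.

Given $z\in U^D$ and biases $p\in[0,1]^D$, define a distribution $\mathcal T(p,z)$ on tables. The rows are independent, and each is blank with probability $1/2$. An active row shows $z_i$ in column $i$ with probability $p_i$, independently for each $i$.

Our weights come from the following *basic experiment*.

1. Choose a column $j$ and a sequence $z\in U^D$ uniformly at random.
2. Set $p_j=1$, and choose the other $p_i$ independently and uniformly from $[\delta,1-\delta]$.
3. Draw $T$ from $\mathcal T(p,z)$.

Let $P(T)$ be the probability that the experiment produces $T$.

The vertices of $G$ are the pairs $(T,Q)$, where $T$ is any table and $Q$ is a chamber of $\mathbb R^{S(T)}$. Each table owns edges of two kinds.

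- **Wall edges.** If $Q$ and $Q'$ share a wall $\Phi$, join $(T,Q)$ to $(T,Q')$ by an edge of cost $a(\Phi)$.
- **Link edges.** For each $s\in S(T)$ and each chamber $R$ of $\mathbb R^{S(T)\setminus\{s\}}$, join $(T,R^+)$ to $(T^{-s},R)$ by an edge of cost $\mu(R)$.

An edge owned by $T$ has weight $P(T)$ times its cost, and edges of weight zero are omitted. Thus the weight of a cut is the expected cost of the cut edges owned by a random table.

Finally, specify the pair $(T,Q),(T',Q)$ whenever $T'$ arises from $T$ by changing the entry of one full column to one of its neighbors in $H$.

There are at most $N^D2^{m(D+1)}$ tables, each with $2^{O(m^2)}$ chambers and walls. The numbers $P(T)$ are rational and are found by integrating polynomials. Riemann sums give the costs to $O(m^2)$ bits in time $2^{O(m^3)}$.

We round all weights up to multiples of a common unit, raising their total by at most $1/m$. We then replace each edge by the corresponding number of paths of length two. This equalizes the weights within the stated time bound. A cut of the resulting graph gives a cut of $G$ of no greater weight, so we work with $G$ from now on.

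### 4.2. From Colorings to Cuts

We label a chamber by the largest of $c$ linear forms, a device familiar from the rounding of vector colorings [19].

*Proof of Theorem 4(a).* Color $H$ with the integers modulo $c$. For each row $s$, choose independently a uniformly random function $\xi_s:\mathbb Z_c\to\{-1,1\}$.

For an active row $s$ of a table $T$, let $x_s\in\mathbb Z_c$ be the sum of the colors of its entries. Define vectors $y^\alpha\in\{-1,1\}^{S(T)}$ by
$$y_s^\alpha=\xi_s(\alpha+x_s),\qquad\alpha\in\mathbb Z_c.$$
Label $(T,Q)$ with the $\alpha$ that maximizes $\langle t,y^\alpha\rangle$ for $t\in Q$. The comparisons are constant on $Q$, since each $(y^\alpha-y^\beta)/2$ has entries in $\{-1,0,1\}$.

Ties occur only between identical vectors. Break them by taking the least residue $\alpha+x_s$, where $s$ is the first active row. Label the all-blank table arbitrarily, and cut every edge whose ends have different labels.

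Changing the entry of a full column to a neighbor adds the same nonzero residue to every $x_s$. It therefore subtracts that residue from the label. Hence all specified pairs are separated.

To bound the cost, fix $T$ and let $y^*(t)$ be the maximizing vector at $t$. On almost every line in direction $s$, this vector changes at most once, and its coordinate $s$ then passes from $-1$ to $1$. The mean of $t_sy_s^*(t)$ on the line is $2\varphi(\theta)$ if the change occurs at $\theta$, and 0 if there is no change. Summing over $s$ and using (2), we obtain
$$\sum_{\Phi\text{ cut}}|\mathrm{support}(\Phi)|\;a(\Phi)=\tfrac12\,\mathbf E\max_\alpha\langle t,y^\alpha\rangle\le\sqrt{\tfrac12m\ln c}.\tag{3}$$
The last step is the usual bound for the maximum of $c$ centered Gaussians of variance at most $m$.

Call $T$ *good* if every two of its $c$ vectors differ in at least $m/8$ coordinates. For a good table, the vectors remain distinct when one row is made blank, so none of its link edges is cut. Every cut wall has support of size at least $m/8$. By (3), the cost is at most $6\sqrt{(\ln c)/m}$.

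For any table, the link edges have total cost at most $m$. By (3), the cut edges cost at most $2m$.

Over the random choice of $T$ and the $\xi_s$, the number of coordinates in which two given vectors differ is binomial with parameters $m$ and $1/4$. By Hoeffding's inequality, $T$ fails to be good with probability at most $c^2e^{-m/32}\le e^{-m/64}$. Allowing for the rounding of weights, some choice of the $\xi_s$ gives a cut of weight at most
$$6\sqrt{(\ln c)/m}+2me^{-m/64}+1/m\le7\sqrt{(\ln c)/m}.\qquad\square$$

### 4.3. From Cuts to Independent Sets

Fix a multipair cut of weight at most $1/100$. We first show that a random vertex usually lies in a component of substantial probability. We then show that the list of such components hardly changes when column $j$ is hidden. Many values of $z_j$ must therefore lead to the same component, and these values form an independent set.

For a component $C$, let $v_C(T)$ be the total measure of the chambers $Q$ with $(T,Q)\in C$. Define
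$$\pi_C(p,z)=\mathbf E_{T\sim\mathcal T(p,z)}\,v_C(T).$$
For every $p$ and $z$, these numbers form a probability distribution on the components.

Extend the basic experiment by drawing a chamber $Q$ of $\mathbb R^{S(T)}$ with probability $\mu(Q)$. Let $C^*$ be the component of $(T,Q)$. Put $\tau=e^{-5m}$.

**Lemma 4.1.** With probability at least $0.82$, we have $\pi_{C^*}(p,z)\ge100\tau$.

*Proof.* Let $b_C(T)$ be the total cost of the edges owned by $T$ that have exactly one end in $C$. Call $(C,T)$ *smooth* if $b_C(T)<v_C(T)/4$. A cut edge is counted for at most two components, so
$$\Pr[(C^*,T)\text{ is not smooth}]\le4\,\mathbf E\sum_Cb_C(T)\le0.08.$$

Suppose $(C,T)$ is smooth. Lemma 3.1(b) gives $v_C(T)>e^{-m}$. Next let $s$ be active, and consider a point counted by $v_C(T)$ whose projection lies in a chamber $R$ with $(T^{-s},R)\notin C$. Either $(T,R^+)\notin C$, or the link edge at $R$ leaves $C$. By Lemma 3.1(a), such points have measure at most $2b_C(T)$. Therefore
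$$v_C(T^{-s})\ge v_C(T)/2\quad\text{for every row }s,\tag{4}$$
the case of a blank row being trivial.

Now fix $j,p,z$ and a component $C$ with $\pi=\pi_C(p,z)>0$. Regard $v=v_C$ as a function of the $m$ independent rows. Let $v_s$ be its conditional expectation given the first $s$ rows, so that $v_0=\pi$ and $v_m=v$. Let $\bar v_s$ be its average over row $s$ alone.

Conditioned on $C^*=C$, the table has density $v/\pi$ with respect to $\mathcal T(p,z)$. Where this density is positive, define
$$\rho_s=\frac{v_s}{v_{s-1}}\cdot\frac{\bar v_s}{v}.$$
The function $\bar v_s$ does not depend on row $s$, and $v_s/v_{s-1}$ has average 1 over that row. Hence
$$\mathbf E[\rho_s\mid C^*=C]\le\frac1\pi\,\mathbf E\Big[\frac{v_s}{v_{s-1}}\,\bar v_s\,\mathbf 1\{v_{s-1}>0\}\Big]\le\frac{\mathbf E\,\bar v_s}\pi=1.$$
By Markov's inequality, with conditional probability at least $0.9$ the arithmetic mean of the $\rho_s$ is at most 10. In that event $\prod_s\rho_s\le10^m$.

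A row is blank with probability $1/2$. So if $(C,T)$ is smooth, (4) gives $\bar v_s\ge v/4$ for every $s$. Both events hold with overall probability at least $0.82$, and then
$$\frac v\pi=\prod_s\frac{v_s}{v_{s-1}}=\prod_s\rho_s\,\frac v{\bar v_s}\le40^m.$$
Thus $\pi\ge(40e)^{-m}\ge100\tau$, since $m\ge16$. □

Let $g(p,z)$ be the vector with coordinates $g_C=\max\{\pi_C(p,z)-\tau,0\}$. Lemma 4.1 shows that, in the basic experiment,
$$\mathbf E\|g(p,z)\|_1\ge0.99\cdot0.82>0.8.\tag{5}$$
Write $p^0$ for the vector obtained from $p$ by changing $p_j$ from 1 to 0.

**Lemma 4.2.** In the basic experiment, $\mathbf E\|g(p,z)-g(p^0,z)\|_1\le1/8$.

*Proof.* First take any $z$ and any $p\in[\delta,1-\delta]^D$. Generate the table from independent bits $\chi_{si}$ of mean $p_i$, which say whether row $s$, if active, shows column $i$. Differentiating the product distribution gives
$$\frac{\partial\pi_C}{\partial p_i}=\mathbf E\Big[v_C\sum_{s=1}^m\frac{\chi_{si}-p_i}{p_i(1-p_i)}\Big].$$

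Fix $C$ with $\pi_C>\tau$. Multiply each of these identities by the sign of its left side, and add. The result is
$$\sum_i\Big|\frac{\partial\pi_C}{\partial p_i}\Big|=\mathbf E[v_CY],$$
where $Y$ is a sum of $mD$ independent variables of mean zero, each of absolute value at most $1/\delta$. The variance of $Y$ is
$$\Sigma(p)=m\sum_i\frac1{p_i(1-p_i)}.$$

Let $\lambda=\delta/\Lambda$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbf E\,e^{\lambda Y}\le e^{\lambda^2\Sigma(p)}$. Apply Jensen's inequality under the density $v_C/\pi_C$, which is at most $1/\tau$:
$$\frac{\lambda\,\mathbf E[v_CY]}{\pi_C}\le\ln\mathbf E\Big[\frac{v_C}{\pi_C}\,e^{\lambda Y}\Big]\le5m+\lambda^2\Sigma(p).$$
Summing over these components, we obtain
$$\sum_i\ \sum_{C:\,\pi_C>\tau}\Big|\frac{\partial\pi_C}{\partial p_i}\Big|\le\frac{5m}\lambda+\lambda\Sigma(p).\tag{6}$$

Return to the basic experiment, and lower $p_j$ continuously from 1 to 0. Across each of the intervals $[1-\delta,1]$ and $[0,\delta]$, the distribution of the table moves by at most $2m\delta$ in $\ell_1$, and hence so does $g$.

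On the middle interval, integrate the derivative of $g$ and average over $j$ and the other biases. We use (6), together with
$$\int_\delta^{1-\delta}\frac{dx}{x(1-x)}\le2\Lambda.$$
The expected movement on this interval is at most $5m/(\lambda D)+2\lambda m\Lambda$. The total is at most
$$4m\delta+\frac{5m}{\lambda D}+2\lambda m\Lambda\le\frac1{20}+\frac1{20}+\frac1{40}=\frac18.\qquad\square$$

*Proof of Theorem 4(b).* Let $\mathcal L=\{C:\pi_C(p^0,z)>\tau\}$. This list has fewer than $e^{5m}$ members. It does not depend on $z_j$, because tables drawn from $\mathcal T(p^0,z)$ show nothing in column $j$.

Outside $\mathcal L$ the vector $g(p^0,z)$ vanishes. So (5) and Lemma 4.2 give
$$\Pr[C^*\in\mathcal L]\ge\mathbf E\sum_{C\in\mathcal L}g_C(p,z)\ge0.8-\tfrac18.$$
Column $j$ is full unless all rows are blank, which has probability $2^{-m}$. We can therefore fix all the random choices except $z_j$ so that column $j$ is full and $C^*\in\mathcal L$ for at least $N/2$ values of $z_j$.

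At least $e^{-5m}N/2$ of these values give the same component. No two of them are adjacent in $H$, since that component would then contain a specified pair. To find such a set, try every vertex $(T,Q)$ and every full column of $T$, and group the possible entries of that column by the resulting component. □

### 4.4. The Hardness of Approximation

We use two results on approximating the chromatic number of an $N$-vertex graph within a factor $N/2^{(\log N)^\beta}$.

- Zuckerman [28] shows that, for some constant $\beta<1$, this is impossible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.
- Khot and Ponnuswami [21] show that, for every constant $\beta\in(3/4,1)$, it is impossible unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.

Both results are proved by quasi-polynomial time reductions, so they also apply to quasi-polynomial time algorithms.

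*Proof of Theorem 3.* Suppose that Multipair Cut with unit weights has a polynomial time algorithm with ratio $O((\log n)^\gamma)$, where $6\gamma<1-\beta$. We show how to approximate the chromatic number within the factor above in quasi-polynomial time. Both parts of the theorem then follow.

Given a graph $H$ on $N$ vertices, with $N$ large, set
$$c=\lceil2^{(\log N)^\beta}\rceil,\qquad m=\lfloor(\ln N)/10\rfloor.$$
Apply Theorem 4, with this $m$, to any induced subgraph $H'$ of $H$. The instance has $\log n=O(\log^3N\log\log N)$. If $H$ is $c$-colorable, the assumed algorithm returns a cut of weight
$$O\big((\log^3N\log\log N)^\gamma\,(\log N)^{-(1-\beta)/2}\big)=o(1).$$
Theorem 4(b) then yields an independent set containing at least a fraction $1/(2\sqrt N)$ of the vertices of $H'$.

Removing such sets repeatedly colors $H$ with $O(\sqrt N\log N)\le N/c$ colors. If at some stage the returned cut weighs more than $1/100$, then $H$ is not $c$-colorable, and we give every vertex its own color. In either case we are within a factor $N/c$ of the chromatic number. □

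## 5. Related Results and Open Problems

Multipair Cut has an approximation-preserving reduction to the problem of minimizing disagreements in correlation clustering on general weighted graphs [6]. The lower bounds of Theorem 3 therefore hold for that problem, under the same assumptions.

The main open question is the true exponent of the logarithm. Our $1/24$ is the product of three factors. The known hardness of coloring supplies $1/4$, the square root in Theorem 4(a) supplies $1/2$, and the size of the tables supplies $1/3$. Stronger hardness for coloring would improve Theorem 3 at once, but an exponent near 1 would need a different construction. We also do not know whether a power of $\log n$ can be ruled out assuming only $\mathrm P\ne\mathrm{NP}$.

For graphs with an excluded minor, Theorems 1 and 2 leave the exponent of $\log^*h$ between $1/2$ and 3. They give no useful numerical bound for planar graphs. Can the ratio of 2 that is known for trees [16] be achieved there?
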